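# The iterated finite block capacity of modulo-additive channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** How fast can one block code, used again and again, communicate over a $q$-ary modulo-additive channel whose noise is an arbitrary fixed sequence? Lomnitz and Feder bounded this rate, the iterated finite block (IFB) capacity, through the finite state compressibility of the noise, and left its value open. It is shown here to equal $\log q-\eta$, where $\eta$ is the supremum, over the limiting empirical laws of the noise, of the essential supremum of the entropy rates of their ergodic components. Every lower rate is attained without feedback, in average error probability, by deterministic codes that depend on the rate but not on the noise. The redundancy of universal systems with feedback and common randomness is then studied for large reference block length $k$. For fixed $0<\delta<1$, a redundancy of $\delta\log q$ takes $\Theta(kq^{(1-\delta)k})$ channel uses. For $kq^k\ll n\ll q^{2k}/k$ channel uses, the minimax redundancy is asymptotic to $c_qq^k/n$, where $c_q$ is the maximum of $(\log p)/p$ over the primes $p$ dividing $q$.

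## I. Introduction

Consider the channel $\mathbf y=\mathbf x+\mathbf z$ over the integers modulo $q$, where $\mathbf z$ is an individual noise sequence. An unrestricted designer who knows $\mathbf z$ can subtract it. To obtain a meaningful target for universal communication, Lomnitz and Feder [1] required the designer to repeat a single block code, and called the best reliable rate the IFB capacity. Their main result is that
$$C_{\rm IFB}\le(1-\rho(\mathbf z))\log q,\tag{1}$$
where $\rho$ is the finite state compressibility [2], and that a system with feedback and common randomness attains the right side without knowing $\mathbf z$. This extended a result of Shayevitz and Feder [3]. They showed that (1) can be strict, and noted that they had no expression for $C_{\rm IFB}$.

Later work changed the reference class or the channel. Misra and Weissman [4] proved that the right side of (1) is the capacity of variable-rate finite state systems with feedback. IFB universality was extended to channels with fading memory in [5]. Merhav [6] gave a Lempel–Ziv converse for the worst case over a set of noise sequences, with achievability by randomized codes. These results do not determine $C_{\rm IFB}$.

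The main contribution of this paper is an equality in place of (1), valid for every individual sequence, and also for every random noise independent of the messages (Theorem 1). Moreover, the designer's knowledge of the noise is needed only to choose the rate (Theorem 2).

The second contribution concerns the minimax redundancy $\Delta^*(n,k)$ over $n$ channel uses against codes of length $k$, and the least length $n^*(k,\delta)$ at which it is at most $\delta\log q$. For fixed $q$ and $k\to\infty$, with $\tau=q^k/n$, Theorem 3 gives the following.

| Quantity | Bounds of [1] | This paper |
|---|---|---|
| $n^*(k,\delta)$, fixed $0<\delta<1$ | between $kq^{(1-2\delta)k-1}$ and $kq^k$ | $\Theta(kq^{(1-\delta)k})$ |
| $\Delta^*(n,k)$, $kq^k\ll n\ll q^{2k}/k$ | between $\frac{\log q}{2q}\tau$ and $(\frac12+o(1))\tau\log\frac1\tau$ | $(c_q+o(1))\tau$ |

Several ingredients have precedents. For stationary additive noise, the role of the entropies of the ergodic components goes back to Parthasarathy [7], and Šujan [8] treated asymptotically mean stationary noise. The distinction between fixed-rate and variable-rate complexity of an individual sequence comes from Ziv [9] and Ziv and Lempel [2]. Lutz, Nandakumar and Pulari [10] expressed $\rho$ through limiting empirical laws. The deterministic codes adapt the arguments of Csiszár and Narayan [11] and Langberg [12].

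Sections II and III explain the results informally, and Section IV contains the definitions. The capacity is determined in Section V, and the redundancy is treated in Section VI. Section VII discusses extensions and the remaining gaps. The longer proofs are in the Appendix.

## II. Motivation

Suppose that the noise alternates between longer and longer quiet and noisy periods. A rate-adaptive system sends more in the quiet periods, so its rate depends on the average noise entropy. A repeated block code sends the same amount in every block. It must therefore withstand every kind of period that occupies a positive fraction of the time. This suggests that the average in (1) should be replaced by a supremum.

A general sequence comes with no division into periods. Its empirical statistics need not converge, and they may depend on the alignment of the blocks. The formula below considers all limits of the sliding-window statistics, and uses their ergodic components in place of the kinds of periods. It must then be shown that alignment has no effect, and that one block length serves all the limits together.

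## III. Overview of the main results

Both directions of the capacity theorem use one observation: a long word that consists mostly of short words from a small set is compressible.

For the converse, a reliable code of rate $R$ confines most noise blocks to a set of about $q^k2^{-kR}$ words. Most long windows of the noise are then compressible to about $\log q-R$ bits per symbol. This bounds the entropy of almost every ergodic component, whereas Fano's inequality bounds only the mean.

For the direct part, compactness reduces the family of limit laws to finitely many typical sets. Hence, for large $k$, most noise blocks are compressible to about $\eta$ bits per symbol. One deterministic code handles all such blocks.

For the redundancy, the universal system of [1] competes with all distributions on noise blocks. This is more than is needed, since a block code can exploit only some of them. When $n\gg kq^k$, the dominant cases are those in which the translates of a small codebook by the noise blocks tile the whole space. The constant $c_q$ comes from counting these tilings.

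## IV. Channel model and definitions

### A. Notation and channel model

Let $\mathcal X=\mathbb Z_q$ with $q\ge2$. Logarithms are to base 2, $h_b$ is the binary entropy, and $d(\cdot\|\cdot)$ is the binary divergence. The $i$-th block of length $k$ of $\mathbf z$ is $\mathbf z_i^{[k]}$. For a law $\mu$ on $\mathcal X^\infty$ and $A\subseteq\mathcal X^m$, $\mu(A)$ is the probability that the first $m$ symbols form a word of $A$.

The channel is $Y_t=X_t+Z_t$. In Sections IV and V, $\mathbf Z$ is any random sequence independent of the messages. An individual sequence is the case of a point mass.

### B. IFB capacity

A code of length $k$ consists of maps $E:\{1,\dots,M\}\to\mathcal X^k$ and $D:\mathcal X^k\to\{1,\dots,M\}$. It has rate $R$ if $M\ge2^{kR}$. The code is applied to $b$ consecutive blocks with independent uniform messages, and $P_e$ denotes the error probability averaged over these blocks.

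**Definition 1** ([1]). A rate $R$ is IFB achievable if for every $\epsilon>0$ there is a $k$ such that, for every sufficiently large $b$, some code of length $k$ and rate $R$ has $P_e\le\epsilon$. The supremum of these rates is $C_{\rm IFB}$.

Let $P_{b,k}$ be the law of $\mathbf Z_I^{[k]}$, with $I$ uniform on $\{1,\dots,b\}$ and independent of $\mathbf Z$. Define the *profile* of a code by
$$f(u)=\tfrac1M\,\#\{j:D(E(j)+u)=j\},\qquad u\in\mathcal X^k.$$
The definition of $P_e$, and the fact that the decoding regions partition $\mathcal X^k$, give
$$P_e=1-\sum_uP_{b,k}(u)f(u),\qquad\sum_uf(u)=\frac{q^k}M.\tag{2}$$

### C. Limit laws and compression lengths

Let $\mu_n$ be the law of $(Z_T,Z_{T+1},\dots)$, with $T$ uniform on $\{1,\dots,n\}$ and independent of $\mathbf Z$. Under weak convergence, the laws on $\mathcal X^\infty$ form a compact metrizable space, on which $\mu\mapsto\mu(A)$ is continuous for each $A\subseteq\mathcal X^m$. The set $V$ of limit points of $(\mu_n)$ is nonempty and compact, and its members are stationary.

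The Shannon–McMillan–Breiman theorem for stationary sources [13, Ch. 3] states that, under a stationary law $\mu$,
$$-\tfrac1N\log\mu(Z_1^N)\to h_\mu\quad\text{almost surely and in }L^1.\tag{3}$$
The random variable $h_\mu\in[0,\log q]$ is the entropy rate of the ergodic component from which the sequence is drawn. Its mean is the entropy rate of $\mu$.

**Definition 2.** The *peak entropy* of the noise is
$$\eta=\sup_{\mu\in V}\ \operatorname{ess\,sup}h_\mu ,$$
where each essential supremum is with respect to $\mu$.

Let $L(w)$ be the LZ78 code length of $w\in\mathcal X^N$. Two properties will be used.

1. Fewer than $2^{t+1}$ words of a given length have $L(w)\le t$, since the code is one-to-one.
2. For each $s$ there is $\delta_s(N)\to0$ such that $L(w)\le|F(w)|+N\delta_s(N)$ for all $w\in\mathcal X^N$ and all information lossless encoders $F$ with at most $s$ states [2, Thm. 2]. Here $|F(w)|$ is the output length in bits.

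Finally, let
$$\Phi_k(r)=\limsup_{b\to\infty}P_{b,k}\{u:L(u)>kr\}.$$
For an individual sequence, this is the upper frequency of the blocks that LZ78 fails to compress to $r$ bits per symbol.

## V. The IFB capacity of the modulo-additive channel

### A. The capacity formula

**Theorem 1.** *For every individual noise sequence, and for every random noise independent of the messages,*
$$C_{\rm IFB}=\log q-\eta .$$
*Moreover, $\lim_k\Phi_k(r)=0$ for $r>\eta$, and $\liminf_k\Phi_k(r)>0$ for $r<\eta$.*

The second assertion describes $\eta$ without reference to ergodic theory. It is proved in Appendix A, together with the converse. The direct part follows from Theorem 2 below, since rate zero is always achievable.

**Corollary 1.1.** *For an individual sequence, equality holds in (1) if and only if some $\mu\in V$ has $h_\mu=\eta$ almost surely.*

*Proof.* Let $H_m(\mu)$ be the entropy of the first $m$ symbols under $\mu$. By [2, Thm. 3],
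$$\rho(\mathbf z)\log q=\lim_m\limsup_n\frac{H_m(\mu_n)}m=\lim_m\max_{\mu\in V}\frac{H_m(\mu)}m .$$
On the compact set $V$, the continuous functions $H_m/m$ decrease to $\mathbb E_\mu h_\mu$. The limit and the maximum may therefore be exchanged, which gives $\rho(\mathbf z)\log q=\max_{\mu\in V}\mathbb E_\mu h_\mu$, as in [10]. Since $h_\mu\le\eta$ almost surely, this maximum equals $\eta$ exactly in the stated case. ∎

**Example 1.** Concatenate segments of lengths $j=1,2,\dots$. Draw the first $\lfloor\alpha j\rfloor$ symbols of segment $j$ from an i.i.d. law $\nu$ of entropy $a$, where $0<\alpha\le1$, and set the others to zero. By the law of large numbers, almost every resulting sequence has $V=\{\alpha\nu+(1-\alpha)\delta_{\mathbf 0}\}$. Its IFB capacity is $\log q-a$, while (1) gives $\log q-\alpha a$. The strictness example of [1] is the case $q=2$, $a=1$, $\alpha=\frac12$.

### B. Attaining the capacity with universal block codes

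Definition 1 lets the code depend on the noise and on $b$. Once the rate is given, neither dependence is needed.

**Theorem 2.** *For every $0<R<\log q$ there is a sequence of deterministic codes of rate $R$ and lengths $k=1,2,\dots$, depending only on $q$ and $R$, such that*
$$\lim_{k\to\infty}\limsup_{b\to\infty}P_e=0$$
*for every noise, as in Theorem 1, with $\eta<\log q-R$.*

The decoder looks for a codeword whose implied noise block is compressible, in the spirit of Ziv's universal decoder [14]. The codebook is chosen so that each compressible noise block disturbs only a small fraction of the messages. The proof is in Appendix B.

## VI. The redundancy of universal systems

### A. Definition

The noise is now an individual sequence, and the definitions are those of [1]. Put
$$G=\mathcal X^k,\qquad g=q^k,\qquad l=\lceil n/k\rceil,\qquad\lambda=\frac n{kq^k}.$$
For noise $\mathbf z=(u_1,\dots,u_l)\in G^l$, the best effective rate of a reference code is $J(\mathbf z)/k$, where
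$$J(\mathbf z)=\sup_{E,D}\big[(1-P_e)\log M-h_b(P_e)\big].$$
The supremum is over all codes of length $k$, applied to the $l$ blocks. The choice $M=1$ shows that $J\ge0$.

A rate-adaptive system $U$ may use feedback and common randomness. After $n$ channel uses it announces a rate $R$ and decodes the first $\lceil nR\rceil$ bits of a stream of uniform message bits. Suppose that for every $\mathbf z$, with probability at least $1-\epsilon_U$, these bits are correct and $R\ge R_U(\mathbf z)$. Its effective rate is
$$R_U^*(\mathbf z)=(1-\epsilon_U)R_U(\mathbf z)-\tfrac1nh_b(\epsilon_U).$$
The minimax redundancy is
$$\Delta^*(n,k)=\inf_U\max_{\mathbf z}\big[J(\mathbf z)/k-R_U^*(\mathbf z)\big],$$
and $n^*(k,\delta)$ is the least $n\ge2$ with $\Delta^*(n,k)\le\delta\log q$.

### B. The minimax redundancy

Let $c_q=\max\{(\log p)/p:\ p\text{ prime},\ p\mid q\}$. In particular, $c_2=\frac12$.

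**Theorem 3.** *Let $k\ge1$ and $n\ge2$. The following hold with $\kappa>0$ and implied constants that depend only on $q$.*

*(a) For all such $n$ and $k$,*
$$\frac1k\log\frac{q^k}{eql}\ \le\ \Delta^*(n,k)\ \le\ \frac1k\log\Big(\frac{q^k}l+5\Big)+O\Big(\frac kn+\sqrt{\frac{\log n}n}\Big).$$

*(b) If $\lambda\ge1$, then*
$$\Delta^*(n,k)=\big(c_q+O(e^{-\kappa\lambda})\big)\frac{q^k}n+O\Big(\sqrt{\frac{\log n}n}\Big).$$

*For each $n$, one system attains the upper bounds for all $k$.*

**Corollary 3.1.** *Fix $q$ and let $k\to\infty$. For fixed $0<\delta<1$,*
$$\frac1{eq}-o(1)\le\frac{n^*(k,\delta)}{kq^{(1-\delta)k}}\le1+o(1).$$
*If $n/(kq^k)\to\infty$ and $nk/q^{2k}\to0$, then $\Delta^*(n,k)\sim c_qq^k/n$.*

*Proof.* By (a), $\Delta^*\le\delta\log q$ forces $l\ge q^{(1-\delta)k}/(eq)$, and $n>k(l-1)$. Conversely, fix $\gamma>0$ and take $n=k\lceil(1+\gamma)q^{(1-\delta)k}\rceil$. Then (a) gives $k\Delta^*\le\delta k\log q-\log(1+\gamma)+o(1)$. The last claim follows from (b), because $\sqrt{n\log n}=o(q^k)$ in that range. ∎

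### C. Proof of Theorem 3

#### 1) Lower bounds

The test channel method of [1] is used. Let $\mathbf Z$ be random in $G^l$, and suppose that for each of its possible values some code with $M$ messages makes no errors. Then
$$\Delta^*(n,k)\ge\frac{\log M}k-\frac{l\log g-H(\mathbf Z)}n.\tag{4}$$

To verify this, fix $U$. Let $W$ be its message stream and $S$ all its randomness. Given $(W,S)$, the sequences $Y_1^n$ and $Z_1^n$ determine each other, so
$$I(W;Y_1^n\mid S)\le n\log q-H(Z_1^n)\le l\log g-H(\mathbf Z).$$
Let $R_0$ be the minimum of $R_U$ on the support of $\mathbf Z$; one may assume $R_0\ge0$. The first $\lceil nR_0\rceil$ bits are decoded with some error probability $\epsilon\le\epsilon_U$. By Fano's inequality,
$$(1-\epsilon)nR_0-h_b(\epsilon)\le I(W;Y_1^n\mid S).$$
The left side is convex in $\epsilon$ and vanishes at 1, so the inequality also holds with $\epsilon_U$ in place of $\epsilon$. Since $J\ge\log M$ on the support, (4) follows.

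The codebook will be a subgroup of $G$ of order $M$, with $N=g/M$ cosets. The output reveals the coset of the noise block. If at most one element of each coset occurs as a noise block, a decoder designed for $\mathbf z$ therefore makes no errors.

*Part (a).* If $l>g$, the claimed bound is negative, while (4) with uniform noise and $M=1$ gives $\Delta^*\ge0$. Otherwise let $N$ be the least power of $q$ with $N\ge l$, and take a subgroup of index $N$. Then $M>g/(ql)$. Draw $\mathbf Z$ uniformly among the $l$-tuples whose entries lie in distinct cosets. This gives
$$l\log g-H(\mathbf Z)=\log\frac{N^l}{N(N-1)\cdots(N-l+1)}\le\log\frac{l^l}{l!}\le(l-1)\log e.$$
As $l-1<n/k$, (4) yields the lower bound in (a).

*Part (b).* Take a subgroup of prime order $p$, where $p$ attains $c_q$. Choose one uniform representative of each coset, independently. In each block, choose an independent uniform coset and use its representative as the noise. The expected number of cosets visited is $N(1-(1-1/N)^l)$, and $l/N\ge p\lambda$. Hence
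$$H(\mathbf Z)\ge l\log N+N(1-e^{-p\lambda})\log p.$$
Substitution in (4) gives, for all $n$ and $k$,
$$n\Delta^*(n,k)\ge c_q\,g\,(1-e^{-p\lambda})-\log p.\tag{5}$$

#### 2) Upper bounds

The following result is taken from the direct part of [1, Thm. 5]. For every positive distribution $Q$ on $\mathcal X^n$, there is a system with $\epsilon_U=1/n$ such that, for all $\mathbf z$,
$$nR_U^*(\mathbf z)\ge n\log q+\log Q(z_1^n)-O(\sqrt{n\log n}),\tag{6}$$
with a constant depending only on $q$.

The distribution $Q$ is obtained by applying Shtarkov's normalization [15] directly to the performance of the best code. Define
$$\Sigma=g^{-l}\sum_{\mathbf z\in G^l}2^{lJ(\mathbf z)}.$$
Let $Q_k$ be the marginal on the first $n$ symbols of the distribution $g^{-l}2^{lJ(\mathbf z)}/\Sigma$, and let $Q=\sum_{k\ge1}2^{-k}Q_k$. Since $kl<n+k$,
$$n\log q+\log Q(z_1^n)\ge lJ(\mathbf z)-\log\Sigma-k-k\log q.$$
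Together with (6) and $lJ\ge nJ/k$, this shows that
$$n\Delta^*(n,k)\le\log\Sigma+O(k+\sqrt{n\log n}),\tag{7}$$
by a system that does not depend on $k$.

*Part (a).* Let $n_u$ count the occurrences of the block $u$ in $\mathbf z$, and let $\hat P(u)=n_u/l$. Fano's inequality for additive noise with law $\hat P$ gives $J(\mathbf z)\le\log g-H(\hat P)$. Thus
$$\Sigma\le l^{-l}\sum_{\mathbf z}\prod_un_u^{n_u}.$$
This is the Shtarkov sum of memoryless sources, whose behavior for large alphabets is known [16]. A short estimate suffices here. Appending a block that has occurred $c$ times multiplies the product by $(c+1)^{c+1}/c^c\le1+5c$. These factors add up to at most $g+5l$ over the choice of the block. Therefore $\Sigma\le(g/l+5)^l$, and (7) with $l<n/k+1$ proves (a).

*Part (b).* The essential step is the next lemma, proved in Appendix C.

**Lemma 1.** *There is $\kappa=\kappa(q)\in(0,1]$ such that, for $\lambda\ge1$,*
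$$\log\Sigma\le\big(c_q+O(e^{-\kappa\lambda})\big)g+O(\log n).$$

When $\lambda\ge1$, one has $k\le\log n$. Lemma 1, (7) and (5) therefore prove (b). ∎

## VII. Discussion and extensions

**Feedback inside a block.** Suppose the reference code may use feedback within each block, and fresh common randomness independent of the noise. For a fixed message and fixed randomness, the map from the noise block to the output block is still a bijection. Hence (2) holds for the profile averaged over the randomness. The converse in Appendix A uses only (2) and concatenation of codes, so this larger class also has capacity $\log q-\eta$. The gap in (1) is thus caused by the fixed number of bits per block.

**Remaining gaps.** Corollary 3.1 leaves a factor $eq$ in $n^*$. For fixed $\lambda$ and large $k$, Theorem 3(a) and (5) give $\Delta^*=\Theta(1/k)$, but not the constant. When $n$ is much larger than $q^{2k}/k$, the overhead in (6) dominates the upper bound, and the order of $\Delta^*$ is not determined here. The codes of Theorem 2 come from an existence argument, and no efficient implementation is claimed.

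## VIII. Conclusion

The IFB capacity of the modulo-additive channel is $\log q$ minus the peak entropy of the noise. Any given lower rate can be reached by deterministic block codes that do not depend on the noise. For large $k$, a rate-adaptive system needs $\Theta(kq^{(1-\delta)k})$ channel uses to come within $\delta\log q$ of the best code of length $k$, for fixed $0<\delta<1$. In the range $kq^k\ll n\ll q^{2k}/k$, its optimal total loss is asymptotically $c_qq^k$ bits.

## Appendix

### A. Proof of Theorem 1

The first lemma is a form of the standard packing bound of ergodic theory [17].

**Lemma 2.** *Let $A\subseteq\mathcal X^m$ be nonempty. Suppose that $w\in\mathcal X^N$ is cut into a prefix shorter than $m$, consecutive words of length $m$, and a suffix shorter than $m$. If at most $\beta$ of these words lie outside $A$, then*
$$L(w)\le\frac Nm(\log|A|+2)+\beta m\log q+N\xi_m(N),$$
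*where $\xi_m(N)\to0$ as $N\to\infty$, and the function $\xi_m$ depends only on $m$ and $q$.*

*Proof.* Consider an encoder that writes the prefix uncoded and then buffers $m$ symbols at a time. For each complete word it emits a flag bit indicating membership in $A$. It follows this with $\lceil\log|A|\rceil$ bits if the word is in $A$, and with $\lceil m\log q\rceil$ bits otherwise. The suffix remains in the final state. This encoder is information lossless, and its number of states is bounded in terms of $m$ and $q$. Property 2 of $L$ gives the claim. ∎

**Lemma 3.** *Let $r$ be real. Suppose that for each $\epsilon\in(0,1)$ there is a $k\ge1/\epsilon$ such that, for every large $b$, some $A_b\subseteq\mathcal X^k$ has $|A_b|\le2^{kr+1}$ and $P_{b,k}(A_b)\ge1-\epsilon^2$. Then $\eta\le r$.*

*Proof.* Fix $\mu=\lim_j\mu_{n_j}\in V$, and fix $\epsilon$ and its $k$. Put $b_j=\lceil n_j/k\rceil$. Passing to a subsequence, assume that all $A_{b_j}$ equal one set $A$.

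Fix $N\ge k$. Let $\beta(t)$ count the blocks $\mathbf Z_i^{[k]}\notin A$ contained in the window $[t,t+N-1]$. Each block lies in at most $N$ windows, and windows with $t\le n_j$ contain only blocks with $i\le b_j+N$. Therefore
$$\sum_{t\le n_j}\mathbb E\beta(t)\le N(\epsilon^2b_j+N).$$
For $T$ uniform on $\{1,\dots,n_j\}$, Markov's inequality gives
$$\Pr\{\beta(T)>\epsilon N/k\}\le\frac{k(\epsilon^2b_j+N)}{\epsilon n_j}\ \xrightarrow[j\to\infty]{}\ \epsilon .$$
Put $r_\epsilon=r+\epsilon(3+\log q)$. By Lemma 2, every window with $\beta(t)\le\epsilon N/k$ belongs to
$$B_N=\{w\in\mathcal X^N:L(w)\le N(r_\epsilon+\xi_k(N))\}.$$
Hence $\mu(B_N)\ge1-\epsilon$. For any $\gamma>0$, it follows that
$$1-\epsilon\le\mu\{-\tfrac1N\log\mu(Z_1^N)\le r_\epsilon+\gamma\}+|B_N|\,2^{-N(r_\epsilon+\gamma)}.$$
The last term vanishes as $N\to\infty$, by property 1 of $L$. Using (3) and then letting $\gamma\to0$ gives $\mu\{h_\mu\le r_\epsilon\}\ge1-\epsilon$. Finally, $\epsilon\to0$ gives $h_\mu\le r$ almost surely. ∎

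**Lemma 4.** *If $r>\eta$, then $\Phi_k(r)\to0$.*

*Proof.* Choose $r'\in(\eta,r)$, and any $\epsilon\in(0,1)$ with $r'+\epsilon(2+\log q)<r$. By (3), for each $\mu\in V$ there is an $m\ge1/\epsilon$ such that
$$A=\{w\in\mathcal X^m:\mu(w)\ge2^{-mr'}\}$$
has $\mu(A)>1-\epsilon^2$. Also, $|A|\le2^{mr'}$.

The open sets $\{\nu:\nu(A)>1-\epsilon^2\}$ obtained in this way cover $V$. Choose a finite subcover. Its union contains $\mu_n$ for all large $n$, since otherwise $(\mu_n)$ would have a limit point outside $V$. Thus there is a finite list of pairs $(m,A)$ such that, for each large $n$, some pair on the list has $\mu_n(A)>1-\epsilon^2$.

Fix $k$ larger than every $m$ on the list. For large $b$, take a pair that serves $n=bk$. Let $\beta_i$ count the positions $t$ of the $i$-th $k$-block with $Z_t^{t+m-1}\notin A$. For $I$ uniform on $\{1,\dots,b\}$, one has $\mathbb E\beta_I<\epsilon^2k$. So $\beta_I\le\epsilon k$ with probability at least $1-\epsilon$.

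The $m$ ways of cutting a $k$-block as in Lemma 2 use disjoint sets of starting positions. If $\beta_i\le\epsilon k$, one of them has at most $\epsilon k/m$ words outside $A$, and so
$$L(\mathbf Z_i^{[k]})\le k\big(r'+2\epsilon+\epsilon\log q+\xi_m(k)\big).$$
Because the list is finite, this is below $kr$ for all $k$ beyond a threshold that does not depend on $b$. For those $k$, $\Phi_k(r)\le\epsilon$. As $\epsilon$ may be arbitrarily small, the lemma follows. ∎

*The threshold assertion.* Lemma 4 covers $r>\eta$. If $\liminf_k\Phi_k(r)=0$, Lemma 3 applies with $A_b=\{u:L(u)\le kr\}$ and gives $r\ge\eta$.

*The converse.* Let $R$ be achievable, fix $\epsilon\in(0,1)$, and put $j=\lceil1/\epsilon\rceil$. There is a length $k_0$ such that, for every large $b$, some code of rate $R$ has error probability at most $\epsilon^2/(2j)$ over $jb$ blocks. Join $j$ uses of it into one code of length $k=jk_0\ge1/\epsilon$. This code has rate $R$, and by the union bound $P_e\le\epsilon^2/2$ over $b$ blocks.

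Let $f$ be its profile, and put $A_b=\{u:f(u)\ge\frac12\}$. By (2),
$$|A_b|\le2q^k/M\le2^{k(\log q-R)+1},\qquad1-P_{b,k}(A_b)\le2P_e\le\epsilon^2 .$$
Lemma 3 gives $R\le\log q-\eta$. Together with Theorem 2, this proves Theorem 1. ∎

### B. Proof of Theorem 2

The next lemma is a version, for arbitrary noise sets, of the constructions in [11], [12].

**Lemma 5.** *Let $\mathcal S\subseteq\mathcal X^k$, suppose that $\gamma=M|\mathcal S|q^{-k}\le\frac12$, and put $\Lambda=\lceil k\log q\rceil+2$. Some code with $M$ messages satisfies*
$$1-f(u)\le\Lambda(3\gamma+\Lambda/M)\qquad\text{for every }u\in\mathcal S.$$

*Proof.* Draw codewords $x_1,\dots,x_M$ independently and uniformly. The probability that some translate of $\mathcal S$ contains $x_j$ for $\Lambda$ or more indices $j$ is at most
$$q^k\binom M\Lambda(|\mathcal S|q^{-k})^\Lambda\le q^k\gamma^\Lambda\le\tfrac14.$$

For $u\in\mathcal S$, call $j$ *marked* if $x_j-x_i\in(\mathcal S-u)\cup(u-\mathcal S)$ for some $i<j$. Given the earlier codewords, this has probability at most $2\gamma$. The number $K_u$ of marked indices therefore satisfies
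$$\mathbb E\,2^{K_u}\le(1+2\gamma)^M\le2^{3\gamma M}.$$
By Markov's inequality and the union bound, the probability that $K_u\ge3\gamma M+\Lambda$ for some $u$ is at most $q^k2^{-\Lambda}\le\frac14$. Fix a codebook that avoids both events.

On receiving $y$, the decoder outputs the least $i$ with $y-x_i\in\mathcal S$, or 1 if there is none. Under noise $u\in\mathcal S$, message $j$ fails only if $x_j\in x_i-u+\mathcal S$ for some $i\ne j$. If $i<j$, then $j$ is marked. If $i>j$, then $i$ is marked, and each $i$ accounts for at most $\Lambda-1$ such indices $j$. Hence at most $\Lambda K_u$ messages fail. ∎

Take
$$M=\lceil2^{kR}\rceil,\qquad\mathcal S=\{u\in\mathcal X^k:L(u)\le k(\log q-R)-\sqrt k\}.$$
Then $\gamma\le2^{2-\sqrt k}$, so Lemma 5 applies for $k\ge9$. For smaller $k$, take any code of rate $R$. The bound of the lemma, denoted $\epsilon_k$, tends to zero, and the code depends only on $q$, $R$ and $k$.

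If $\eta<\log q-R$, choose $r$ strictly between these numbers. For large $k$, $\mathcal S$ contains every $u$ with $L(u)\le kr$. By (2),
$$\limsup_{b\to\infty}P_e\le\Phi_k(r)+\epsilon_k,$$
which tends to zero by Lemma 4. ∎

### C. Proof of Lemma 1

Write $\Sigma=\mathbb E\,2^{lJ}$, where the blocks $u_1,\dots,u_l$ are independent and uniform on $G$. Let $\hat P$ be their empirical law. Call $(1-P_e)\log M-h_b(P_e)$ the *value* of a code. Fix an integer $M_0=M_0(q)\ge2$ with $h_b(1/M_0)\le c_q$. The contributions to $\Sigma$ of the codes with $M=1$, with $M>M_0$, and with $2\le M\le M_0$ are bounded separately and added. The first is 1.

*Step 1: large codes.* Let $M>M_0$. The value is at most $d(1-P_e\,\|\,1/M)$, which by (2) equals
$$d\Big(\sum_u\hat P(u)f(u)\ \Big\|\ \frac1g\sum_uf(u)\Big).$$
This is a convex function of $f$. The profile lies in $[0,1]^G$ and has sum at most the integer $a=\lceil g/M_0\rceil$. It is therefore a convex combination of indicators of sets of size at most $a$. So the value is at most
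$$\max_{|A|\le a}d\big(\hat P(A)\,\big\|\,|A|/g\big).$$
For each fixed $A$,
$$\mathbb E\,2^{l\,d(\hat P(A)\|\,|A|/g)}\le\sum_{j=0}^l\binom lj\Big(\frac jl\Big)^j\Big(1-\frac jl\Big)^{l-j}\le l+1.$$
Each such set is obtained by adding at most one element to a set of size at most $g/M_0$. Their number is thus at most $(g+1)2^{gh_b(1/M_0)}$. Large codes contribute at most
$$(l+1)(g+1)2^{c_qg}.\tag{8}$$

*Step 2: one small code.* Let $2\le M\le M_0$. For $\theta,t\in[0,1]$ define
$$w_\theta(t)=\big(M(1-\theta)\big)^t\theta^{1-t},\qquad v_\theta(t)=tM(1-\theta)+(1-t)\theta+\theta/M,$$
with $0^0=1$. The error probability is one of the $Ml+1$ multiples of $1/(Ml)$ in $[0,1]$. For $\theta=P_e$, one has $\sum_if(u_i)=l(1-\theta)$, and hence
$$2^{l\cdot\text{value}}=\prod_{i=1}^lw_\theta(f(u_i)).\tag{9}$$

The weighted inequality of arithmetic and geometric means gives $v_\theta(t)-w_\theta(t)\ge\theta/M$. For $0<t<1$, the difference is also positive at $\theta=0$, where it equals $tM$. By continuity, there is $\kappa=\kappa(q)\in(0,1]$ such that
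$$v_\theta(t)-w_\theta(t)\ge\kappa$$
for all $\theta\in[0,1]$, $2\le M\le M_0$ and $t\in\{\frac1M,\dots,\frac{M-1}M\}$.

Let $s(f)$ count the points at which $f$ is neither 0 nor 1. By (2), the average of $v_\theta(f(u))$ over $G$ is exactly 1. Consequently, for each fixed $f$ and $\theta$,
$$\mathbb E\prod_{i=1}^lw_\theta(f(u_i))\le\Big(1-\frac{\kappa s(f)}g\Big)^l\le e^{-\kappa\lambda s(f)},\tag{10}$$
because $l\ge\lambda g$.

*Step 3: counting the profiles.* Fix the codewords $x_1,\dots,x_M$. They generate a subgroup $G_0$ of order $g_0\le q^M$. Let $\mathcal F$ be the set of profiles on $G_0$ produced by these codewords and all decoders $G_0\to\{1,\dots,M\}$. Then $|\mathcal F|\le K$, where $K=M_0^{q^{M_0}}$ depends only on $q$. Adding a codeword preserves the cosets of $G_0$. Hence, for any decoder on $G$, the restriction of $f$ to a coset, translated to $G_0$ by a fixed representative, belongs to $\mathcal F$.

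Suppose that a member of $\mathcal F$ is the indicator of a set $A$. Then $|A|=g_0/M$, as in (2). The sets $x_j+A$ are disjoint, since all of $x_j+A$ is decoded as $j$. So the translates $u+\{x_1,\dots,x_M\}$, $u\in A$, tile $G_0$. In particular, $M$ divides $q^k$.

There are at most $M^{g_0/M}$ such tilings. Indeed, in a fixed ordering of $G_0$, the first uncovered element can be covered by only $M$ translates, and $g_0/M$ such choices determine the tiling. If $p$ is a prime factor of $M$, then $p\mid q$ and $M\le p^{M/p}$. Therefore $(\log M)/M\le c_q$, and $\mathcal F$ contains at most $2^{c_qg_0}$ indicators.

Every other member of $\mathcal F$ has $s\ge1$, and $s$ is additive over the cosets. Summing over the distinct profiles of the fixed encoder gives
$$\sum_fe^{-\kappa\lambda s(f)}\le\big(2^{c_qg_0}+Ke^{-\kappa\lambda}\big)^{g/g_0}\le2^{c_qg}\big(1+Ke^{-\kappa\lambda}\big)^g.\tag{11}$$

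*Step 4: summation.* There are at most $M_0g^{M_0}$ small encoders, and at most $M_0l+1$ values of $\theta$ for each. By (8)–(11),
$$\Sigma\le1+2^{c_qg}\Big[(l+1)(g+1)+M_0g^{M_0}(M_0l+1)\big(1+Ke^{-\kappa\lambda}\big)^g\Big].$$
For $\lambda\ge1$, both $g$ and $l$ are at most $n$. Taking logarithms proves the lemma. ∎
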